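# Nearly Tight Rates for Deterministic Gradient-Only Minimization of Weakly Smooth Star-convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lezane, Langer and Koolen minimize star-convex functions with $(\kappa-1)$-Hölder gradients in $p$-norms at the rate $\tilde{\mathcal O}(T^{-(\kappa-1+\kappa/q)})$, where $q=\max\{2,p\}$. They ask whether the function values used by their method can be dropped. We answer this for deterministic algorithms. For $1<p<\infty$, $1<\kappa\le2$, a fixed star-convexity parameter and sufficiently high dimension, the optimal error after $T$ gradient queries is $T^{-\beta}$ up to logarithmic factors, where
$$\beta=\max\Big\{\kappa-1,\ \frac{\kappa^2/q+\kappa-1}{\kappa+1}\Big\}.$$
If the algorithm is judged by its best query instead of its output, the optimal exponent is $\max\{\kappa-1,\kappa/q\}$. Thus, when $1/\kappa+1/q>1$, returning a good point is polynomially harder than visiting one, and even the unaccelerated mirror descent rate is out of reach.

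## 1 Introduction

Accelerated methods for convex functions need only gradients [3]. Star-convex functions [19] satisfy the convexity inequality only towards a minimizer, and the known deterministic accelerated methods for them also read function values. Hinder, Sidford and Sohoni [2] use these values in a binary search for the momentum parameter. Lezane, Langer and Koolen [1] carry this approach over to weakly smooth functions and general norms. They recover the convex rates up to logarithms, conclude that acceleration depends on the norm more than on convexity, and leave open whether gradients alone suffice.

Function values have a second use: they tell the algorithm which point to return. For a convex objective, one can average the iterates instead. For a star-convex objective, an average of good points may be bad.

We show that losing either use can cost a deterministic algorithm a power of $T$, and we determine both powers. The second cost is specific to weak smoothness. It vanishes at $\kappa=2$, while in the Euclidean norm with $\kappa$ close to $1$ it raises the complexity from about $\epsilon^{-2}$ to about $\epsilon^{-4}$.

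**Notation.** The dual of $\|\cdot\|$ is $\|\cdot\|_*$, and $\mathcal B(c,r)$ is a closed ball. We write $\ell_q^d$ for $\mathbb R^d$ with the $q$-norm, $x_+$ for the coordinatewise positive part, and $q',\kappa'$ for conjugate exponents. The symbols $\tilde{\mathcal O},\tilde\Theta$ hide logarithmic factors.

### 1.1 Literature review

The lower bounds of Guzmán and Nemirovski [4] for convex functions, and those of [2] for star-convex functions, allow function values. They therefore cannot answer the question of [1]. Wang and Wibisono [5] accelerate without values in the smooth Euclidean case, using randomization. Regret-based analyses of star-convex problems control the average error of the iterates [9], or select the best iterate by its value [10].

The closest lower bounds concern stationary points. Chewi, Bubeck and Salim [6] show that a one-dimensional function can hide an increase between the queries of a deterministic gradient-only method. Related separations appear in [7, 8]. We use this idea, but our hidden increases must also respect star-convexity about a common minimizer.

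We borrow three further tools: the reduction to bounded queries of Carmon et al. [14], an envelope argument of Azagra and Mudarra [15], and Rockafellar's construction of a potential from chains [16].

Our inner routine combines extragradient steps [12] with level cuts [13]. Loginov et al. [11] use a similar routine for monotone operators. The exponent $\kappa-1$ comes from the usual Frank–Wolfe analysis; see [17] for smooth star-convex functions.

### 1.2 Our contributions

Put
$$\beta_{\rm best}=\max\Big\{\kappa-1,\frac\kappa q\Big\},\qquad \beta_{\rm out}=\max\Big\{\kappa-1,\frac{\kappa^2/q+\kappa-1}{\kappa+1}\Big\}.$$
The following statements concern deterministic gradient-only algorithms in high dimension, with a fixed star-convexity parameter, and hold up to logarithms.

**Visiting a good point.** The accelerated exponent of [1] is the sum of $\kappa-1$ and $\kappa/q$. In $p$-norms with $1<p<\infty$, the best query achieves only their maximum.

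**Returning a good point.** In the same norms, the output cannot achieve an exponent above $\beta_{\rm out}$. This is our main lower bound.

**A matching algorithm.** We attain $\beta_{\rm out}$ in every norm with a uniformly convex distance-generating function of order $q$. The new method confines a certificate of near-optimality to a small ball, then compares the points of that certificate by integrating gradients.

| Range | Convex, gradients only [3, 4] | Star-convex, with values [1] | Star-convex, gradients only: best query | Star-convex, gradients only: output |
|---|---|---|---|---|
| $\frac1\kappa+\frac1q>1$ | $\kappa-1+\frac\kappa q$ | $\kappa-1+\frac\kappa q$ | $\frac\kappa q$ | $\frac{\kappa^2/q+\kappa-1}{\kappa+1}$ |
| $\frac1\kappa+\frac1q\le1$ | $\kappa-1+\frac\kappa q$ | $\kappa-1+\frac\kappa q$ | $\kappa-1$ | $\kappa-1$ |

*Table 1: Optimal deterministic exponents in $p$-norms, with $q=\max\{2,p\}$. The last two columns are Corollary 4.1.*

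Section 2 fixes the model. Section 3 presents the algorithms and the lower bound, Section 4 combines them, and Section 5 lists open questions. Complete proofs are in the appendices.

## 2 Problem setting and preliminaries

We minimize a continuously differentiable function $F$ over $\mathbb R^d$. We use the definitions of [1].

### 2.1 Definitions

**Definition 2.1 (Star-convexity).** The function $F$ is *$\tau$-star-convex* about a minimizer $x_\star$, with value $F_\star$, if $\tau\langle\nabla F(x),x-x_\star\rangle\ge F(x)-F_\star$ for all $x$.

**Definition 2.2 (Weak smoothness and uniform convexity).** Let $D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. We call $F$ *$(L,\kappa)$-weakly smooth* if $|D_F(x,y)|\le\frac L\kappa\|x-y\|^\kappa$. We call $\psi$ *$(\mu,q)$-uniformly convex* if $D_\psi(x,y)\ge\frac\mu q\|x-y\|^q$.

Fix $\tau\ge1$ and $1<\kappa\le2$. Let $\mathcal F$ consist of the $(L,\kappa)$-weakly smooth functions that are $\tau$-star-convex about some $x_\star\in\mathcal B(0,R)$.

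**Definition 2.3 (Gradient-only errors).** A *deterministic gradient-only algorithm* knows $\mathcal F$ and chooses each $x_{t+1}\in\mathbb R^d$ as an arbitrary function of $\nabla F(x_1),\dots,\nabla F(x_t)$. After $T$ queries it returns $x_{T+1}$. With infima over these algorithms, set
$$\mathcal E_{\rm out}(T)=\inf\sup_{F\in\mathcal F}\big(F(x_{T+1})-F_\star\big),\qquad \mathcal E_{\rm best}(T)=\inf\sup_{F\in\mathcal F}\min_{t\le T+1}\big(F(x_t)-F_\star\big).$$

Clearly $\mathcal E_{\rm best}\le\mathcal E_{\rm out}$.

## 3 Main results

**Assumption 1.** A $(\mu,q)$-uniformly convex function $\psi$ is available, with $q\ge2$. We write $B=\frac q\mu\big(\max_{\mathcal B(0,1)}\psi-\min_{\mathcal B(0,1)}\psi\big)$.

**Example ($p$-norms).** For $1<p<\infty$, take $q=\max\{2,p\}$ and $\psi=\frac1q\|\cdot\|_p^q$. Then $B$ depends only on $p$ [1, Example 3.1].

The *center* of a nonempty closed convex subset of a given ball $\mathcal B(c,r)$ is the minimizer of $\psi((x-c)/r)$ over that subset. Our algorithms have parameters $h\le\rho\le R$ and $\gamma>0$. We put $\delta=13Lh^\kappa$.

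**Algorithm 1: Explore$(c,\rho)$**

1. Set $\mathcal C=\mathcal B(c,\rho)$.
2. For $t=1,2,\dots$, while $\mathcal C\ne\emptyset$:
   - let $z_t$ be the center of $\mathcal C$;
   - let $x_t$ minimize $\langle\nabla F(z_t),\cdot\rangle$ over $\mathcal B(z_t,h)$;
   - intersect $\mathcal C$ with $\{w:\langle\nabla F(x_t),x_t-w\rangle\ge\delta\}$.
3. Return the points $x_t$ and a convex combination $a(w)=\sum_t\lambda_t\langle\nabla F(x_t),x_t-w\rangle$ with $a<\delta$ on $\mathcal B(c,\rho)$.

**Algorithm 2: Localize and compare**

1. Set $\mathcal K=\mathcal B(0,R)$.
2. Run Explore$(c,\rho)$ at the center $c$ of $\mathcal K$. If $\|\nabla a\|_*>2\delta/\rho$, intersect $\mathcal K$ with $\{a\ge0\}$ and repeat this step.
3. Hold a knockout tournament among the points of the last call, pairing consecutive survivors in each round. In a match between $x$ and $x'$, let $k=1+\lfloor(L\|x'-x\|^\kappa/\gamma)^{1/(\kappa-1)}\rfloor$. The point $x'$ wins exactly when
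$$\frac1k\sum_{j=0}^{k-1}\big\langle\nabla F\big(x+\tfrac jk(x'-x)\big),x'-x\big\rangle<0.$$
4. Return the winner.

### 3.1 Convergence result

**Theorem 3.1.** The following bounds hold in every dimension.

1. In every norm, $\mathcal E_{\rm out}(T)=\tilde{\mathcal O}(LR^\kappa T^{-(\kappa-1)})$.
2. Under Assumption 1, $\mathcal E_{\rm best}(T)=\mathcal O(LR^\kappa T^{-\kappa/q})$.
3. Under Assumption 1 with $1/\kappa+1/q\ge1$, Algorithm 2 gives
$$\mathcal E_{\rm out}(T)=\tilde{\mathcal O}\Big(LR^\kappa\,T^{-\frac{\kappa^2/q+\kappa-1}{\kappa+1}}\Big).$$

The constants depend only on $(\kappa,\tau)$ and, in parts 2 and 3, on $(q,B)$.

*Tuning the radius.* Take $L=R=1$. Step 2 finds points in a ball of radius $O(\rho)$, one of which has error $O(T^{-\kappa/q}/\rho)$. Step 3 compares them with accuracy $\tilde{\mathcal O}(\rho^\kappa T^{1-\kappa})$. Balancing the two ter\ms gives the exponent in part 3.

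### 3.2 Lower bound

**Theorem 3.2.** Let $2\le q<\infty$, $1<\kappa\le2$, $\tau\ge1$ and $T\ge2$. There are $c,C>0$, depending only on $(q,\kappa)$, such that in $\ell_q^d$ with $d\ge CT^2$,
$$\mathcal E_{\rm out}(T)\ge\frac{c\,LR^\kappa}{T^{\beta_{\rm out}}\log^{16}T},\qquad \mathcal E_{\rm best}(T)\ge\frac{c\,LR^\kappa}{T^{\beta_{\rm best}}\log^{16}T}.$$
The bounds with $q=2$ hold for every norm on $\mathbb R^d$ once $d$ exceeds a threshold depending only on $(T,\kappa)$.

### 3.3 Proof sketch of Theorem 3.2

The adversary uses $T/K$ blocks of coordinates and spends $K$ queries on each. Within a block, it adds one new coordinate per query to a log-sum-exp function. This would alter earlier answers, so it subtracts a small correction whose gradient cancels the change at the earlier queries. Their gradients stay fixed while their values move.

Transitions between blocks use a slowly varying vector field that is not a gradient field. With only $T$ samples, the algorithm cannot detect this.

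Once the output is announced, the adversary moves the minimizer along one block. This creates slack of order at least $\Lambda=(T/K)^{1/q}$ in the star-convexity inequality at all queries within distance about $K^{1/q}$ of the output. It then raises the output's value by $\Lambda$.

Over that distance, $T$ gradients cannot exclude an increase of order $K^{\kappa/q}T^{1-\kappa}$. Equating this with $\Lambda$ gives the same exponent as the algorithm. Finally, an interpolation lemma produces one star-convex function consistent with all answers.

## 4 Summary

Combining Theorems 3.1 and 3.2 gives the last two columns of Table 1.

**Corollary 4.1.** Fix $1<\kappa\le2$ and $\tau\ge1$, and let $d$ be sufficiently large in terms of $T$.

1. In the $p$-norm, with $1<p<\infty$ and $q=\max\{2,p\}$,
$$\mathcal E_{\rm out}(T)=\tilde\Theta(LR^\kappa T^{-\beta_{\rm out}}),\qquad \mathcal E_{\rm best}(T)=\tilde\Theta(LR^\kappa T^{-\beta_{\rm best}}).$$
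2. If $\kappa=2$, both errors are $\tilde\Theta(LR^2/T)$ in every norm.

For example, take $p=2$ and $\kappa=3/2$. The exponent is $5/4$ with function values. Without them, it is $3/4$ for the best query and $13/20$ for the output.

## 5 Conclusion and future research

The rates of [1] cannot be obtained deterministically from gradients alone. In this model convexity matters: convex functions retain the accelerated rate, while star-convex functions lose a power of $T$ for every $1<p<\infty$ and $1<\kappa\le2$.

We have not determined the sharp logarithmic factors or the dependence on $\tau$. Our lower bounds also require determinism. Indeed, returning $x_t$ with probability $\lambda_t$ after Explore$(0,R)$ already gives expected error $\mathcal O(LR^\kappa T^{-\kappa/q})$. It would be interesting to know how many function values close the gap between $\mathcal E_{\rm out}$ and $\mathcal E_{\rm best}$.

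## References

[1] C. Lezane, S. Langer, W. M. Koolen. Accelerated mirror descent for non-Euclidean star-convex functions. arXiv:2405.18976.

[2] O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. COLT, 2020.

[3] A. Nemirovskii, Y. Nesterov. Optimal methods of smooth convex minimization. USSR Comput. Math. Math. Phys., 1985.

[4] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.

[5] J.-K. Wang, A. Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. ICLR, 2023.

[6] S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. ALT, 2023.

[7] M. Jordan, G. Kornowski, T. Lin, O. Shamir, M. Zampetakis. Deterministic nonsmooth nonconvex optimization. COLT, 2023.

[8] H. Zhou, M. Sugiyama, T. Suzuki. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791.

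[9] P. Joulani, A. György, C. Szepesvári. A modular analysis of adaptive (non-)convex optimization. ALT, 2017.

[10] B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.

[11] T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

[12] G. Korpelevich. The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody, 1976.

[13] C. Lemaréchal, A. Nemirovskii, Y. Nesterov. New variants of bundle methods. Math. Program., 1995.

[14] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[15] D. Azagra, C. Mudarra. $C^{1,\omega}$ extension formulas for 1-jets on Hilbert spaces. Adv. Math., 2021.

[16] R. T. Rockafellar. Characterization of the subdifferentials of convex functions. Pacific J. Math., 1966.

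[17] R. Díaz Millán, O. P. Ferreira, J. Ugon. Frank–Wolfe algorithm for star-convex functions. Preprint, 2025.

[18] A. Dvoretzky. Some results on convex bodies and Banach spaces. Proc. Internat. Sympos. Linear Spaces, 1961.

[19] Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. Math. Program., 2006.

## Appendix A. Regularity estimates

Call a differentiable function $G$ *$M$-regular* if $|D_G(x,y)|\le M\|x-y\|^\kappa$. This is weak smoothness up to a factor of two.

For functions of several variables, primes denote derivatives along a line with a unit direction. Whenever we use second derivatives, the first derivative is locally Lipschitz, and the bounds hold almost everywhere on every line.

**Lemma A.1.**

1. If $G$ is $M$-regular, then $\|\nabla G(x)-\nabla G(y)\|_*\le6M\|x-y\|^{\kappa-1}$. Conversely, a gradient with $(\kappa-1)$-Hölder constant $M$ makes $G$ $M$-regular.
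2. If $|G'|\le a$ and $|G''|\le b$, then $G$ is $2a^{2-\kappa}b^{\kappa-1}$-regular.
3. In $\ell_q^d$ with $2\le q<\infty$, let $\varrho(x)$ be $\|x\|$, $\|x_+\|$ or $(\|x\|-R)_+$. Where $\varrho>0$, we have $|\varrho'|\le1$ and $0\le\varrho''\le(q-1)/\varrho$. Moreover, $\varrho^\kappa$ is $C_q$-regular.

*Proof.* For part 1, use
$$\langle\nabla G(x)-\nabla G(y),v\rangle=D_G(x+v,y)-D_G(x+v,x)-D_G(x,y)$$
with $\|v\|=\|x-y\|$. The converse follows by integration.

Part 2 follows from $|D_G(x+v,x)|\le\min\{2a\|v\|,b\|v\|^2\}$.

The derivative bounds in part 3 follow by differentiation and Hölder's inequality. If $\|v\|\le\varrho(x)/2$, they give $|D_{\varrho^\kappa}(x+v,x)|\le C_q\varrho(x)^{\kappa-2}\|v\|^2\le C_q\|v\|^\kappa$. Otherwise each of the three terms of this divergence is $O(\|v\|^\kappa)$. ∎

If $\varrho\ge0$ is convex, $\varrho(x_\star)=0$ and $\varrho^\kappa$ is differentiable, then
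$$\langle\nabla\varrho^\kappa(x),x-x_\star\rangle\ge\kappa\varrho(x)^\kappa.\tag{1}$$

## Appendix B. Convergence proof of Theorem 3.1

Write $\phi=F-F_\star$.

**Part 1.** Start at $x_1=0$. Set $x_{t+1}=(1-\theta)x_t+\theta v_t$, where $v_t$ minimizes $\langle\nabla F(x_t),\cdot\rangle$ over $\mathcal B(0,R)$. Then $\phi(x_1)\le LR^\kappa$ and
$$\phi(x_{t+1})\le(1-\theta/\tau)\phi(x_t)+L(2R\theta)^\kappa.$$
Hence $\phi(x_{T+1})\le e^{-\theta T/\tau}LR^\kappa+\tau L(2R)^\kappa\theta^{\kappa-1}$. Take $\theta=\min\{1,\tau\log T/T\}$.

**Movement of centers.** Let $z_i$ be the centers of decreasing convex subsets of $\mathcal B(c,r)$. Put $\psi_i=\psi((z_i-c)/r)$. For $i<j$, optimality of $z_i$ and uniform convexity give $\psi_j-\psi_i\ge\frac\mu q\|z_j-z_i\|^q/r^q$. Thus, over any family of index intervals $[i,j]$ with disjoint interiors,
$$\sum\|z_j-z_i\|^q\le Br^q.\tag{2}$$

**Part 2.** In Explore, every $w\in\mathcal B(z_t,h)$ satisfies $\langle\nabla F(z_t),x_t-w\rangle\le0$. Lemma A.1 gives
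$$\langle\nabla F(x_t),x_t-w\rangle\le6Lh^{\kappa-1}\cdot2h<\delta.$$
All later centers are therefore farther than $h$ from $z_t$. By (2), there are at most $1+B(\rho/h)^q$ iterations.

At termination, $\max_{w\in\mathcal B(c,\rho)}\min_t\langle\nabla F(x_t),x_t-w\rangle<\delta$. The minimax theorem supplies the required convex combination $a$. Star-convexity gives
$$\tau a(x_\star)\ge\sum_t\lambda_t\phi(x_t)\ge\min_t\phi(x_t)\ge0.\tag{3}$$
With $c=0$, $\rho=R$ and $h=RN^{-1/q}$, we obtain $\min_t\phi(x_t)\le13\tau LR^\kappa N^{-\kappa/q}$ from $O(N)$ queries.

**Part 3.** Choose
$$h=RN^{-1/q},\qquad \rho=RN^{-\frac{\kappa/q-\kappa+1}{\kappa+1}},\qquad \gamma=L\rho^\kappa N^{1-\kappa}.$$
Then $h\le\rho\le R$. By (3), the set $\mathcal K$ always contains $x_\star$.

If $\|\nabla a\|_*>2\delta/\rho$, then $a<\delta$ on $\mathcal B(c,\rho)$ implies $a<0$ on $\mathcal B(c,\rho/2)$. By (2), there are at most $1+B(2R/\rho)^q$ calls to Explore. Together they use $O(N)$ queries. In the last call,
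$$\min_t\phi(x_t)\le\tau\big(a(c)+2R\|\nabla a\|_*\big)\le5\tau\delta R/\rho.$$

The sum in a match approximates $F(x')-F(x)$ within $L\|x'-x\|^\kappa k^{1-\kappa}\le\gamma$. Each of the $O(\log N)$ rounds therefore raises the smallest surviving value by at most $\gamma$.

For $i\ne j$, we have $\|x_i-x_j\|\le\|z_i-z_j\|+2h\le3\|z_i-z_j\|$. The matches in one round occupy disjoint index intervals. Our assumption says $\kappa'\ge q$, so (2) gives
$$\sum_{\rm matches}\|x_i-x_j\|^{\kappa'}\le(3^qB\rho^q)^{\kappa'/q}.$$
A match costs at most $1+N(\|x_i-x_j\|/\rho)^{\kappa'}$ queries. Hence a round costs $O(N)$.

After $O(N\log N)$ queries in total, the output has error at most
$$5\tau\delta R/\rho+O(\gamma\log N)=O\Big(LR^\kappa N^{-\frac{\kappa^2/q+\kappa-1}{\kappa+1}}\log N\Big).\qquad∎$$

## Appendix C. Interpolation lemmas

From now on, norms are $q$-norms unless stated otherwise, and star-convex means $1$-star-convex. Constants $C$ depend only on $(q,\kappa)$ and may change from line to line.

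**Lemma C.1 (Star-convex interpolation).** Consider finitely many triples $(y_i,g_i,\phi_i)$. Suppose that each $y_i$ has last coordinate $R_0>0$ and norm at most $10R_0$. Put $m_i(y)=\phi_i+\langle g_i,y-y_i\rangle$. Assume that, for all $i,j,y$:

- (a) $|m_i(y_j)-\phi_j|\le M\|y_i-y_j\|^\kappa$ and $\|g_i-g_j\|_*\le M\|y_i-y_j\|^{\kappa-1}$;
- (b) $m_i(y)+M\|y-y_i\|^\kappa\ge0$;
- (c) $\langle g_i,y_i\rangle\ge\phi_i$.

Then there is a $CM$-regular function $G\ge0$, star-convex about $0$, with $G(0)=0$, $G(y_i)=\phi_i$ and $\nabla G(y_i)=g_i$.

*Proof.* Let $A$ be a sufficiently large multiple of $M$. Put $\vartheta(t)=\min\{t,2^{\kappa-1}t^\kappa\}$ and define
$$U(y)=\inf_{i,\ 0<t\le1}\vartheta(t)\big[m_i(y/t)+A\|y/t-y_i\|^\kappa\big].$$
By (b), $U\ge0$, and letting $t\to0$ gives $U(0)=0$. Since $\vartheta(st)\le s\vartheta(t)$, we have $U(sy)\le sU(y)$ for $0<s\le1$. Since $t^\kappa\le\vartheta(t)\le2t^\kappa$, each function in the infimum is $CA$-regular. Hence
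$$U(y+v)+U(y-v)\le2U(y)+CA\|v\|^\kappa.\tag{4}$$

We claim that
$$m_j(y)-A\|y-y_j\|^\kappa\le U(y)\le m_j(y)+A\|y-y_j\|^\kappa.\tag{5}$$
The upper bound is the term $i=j$, $t=1$.

For the lower bound, fix $(i,t)$ and put $a=\|y-y_j\|$, $b=\|y-ty_i\|$. Comparing last coordinates gives $(1-t)R_0\le a+b$. Consequently $\|y_i-y_j\|\le11(a+b)$.

If $t\ge1/2$, then (c) and (a) bound the $(i,t)$ term below by
$$m_i(y)+Ab^\kappa\ge m_j(y)-CM(a+b)^\kappa+Ab^\kappa.$$
If $t<1/2$, then (b) bounds it below by $(A-M)b^\kappa$. Also, (b) at $-y_j$ and (c) give $\phi_j\le M(20R_0)^\kappa$. Applying (b) at $2y_j-y$ now gives
$$m_j(y)\le2\phi_j+Ma^\kappa\le CM(a+b)^\kappa.$$
In both cases (5) follows for large $A/M$.

We now take an envelope, following the idea of [15]. Let $\mathcal H$ consist of the $A'$-regular functions below $U$. Choose $A'=CA$ so that $\mathcal H$ contains zero and the left sides of (5). Put $G=\sup\mathcal H$. Then $0\le G\le U$, and $G$ satisfies (5).

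If $H\in\mathcal H$ and $0<s\le1$, then $H(s\,\cdot)/s\in\mathcal H$. Therefore $G(sy)\le sG(y)$.

If $H_1,H_2\in\mathcal H$, then (4) shows that
$$\tfrac12\big(H_1(\cdot+v)+H_2(\cdot-v)-CA\|v\|^\kappa\big)\in\mathcal H.$$
Thus $G$ also satisfies (4).

Fix $y$ and choose $H_n\in\mathcal H$ with $H_n(y)\to G(y)$. Their gradients at $y$ are bounded, because $H_n\le U$ and $U$ is locally bounded. A limit point $g$ of these gradients satisfies
$$G(y+v)\ge G(y)+\langle g,v\rangle-A'\|v\|^\kappa\qquad\text{for all }v.$$
Applying this to $-v$ and using (4) gives the corresponding upper bound. Hence $G$ is differentiable and $CM$-regular.

The bounds (5) give the prescribed values and gradients. Differentiating $G(sy)\le sG(y)$ at $s=1$ gives star-convexity. ∎

**Lemma C.2 (Hidden values).** Let $W$ be a vector field with $(\kappa-1)$-Hölder constant at most $H$. Given points $\xi^1,\dots,\xi^T$, write $W_i=W(\xi^i)$. For every $\Lambda>0$ there are numbers $h_i\ge0$ such that $h_T\ge\Lambda$ and
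$$|h_j-h_i-\langle W_i,\xi^j-\xi^i\rangle|\le3HT^{\kappa-1}\|\xi^j-\xi^i\|^\kappa,$$
$$h_i\le\|W_i\|_*\Big(\frac{2\|W_i\|_*}H\Big)^{\frac1{\kappa-1}}+\Big(\Lambda-\frac H2\|\xi^i-\xi^T\|^\kappa\Big)_+.$$

*Proof.* Give the edge $i\to j$ the weight
$$e_{ij}=\langle W_i,\xi^i-\xi^j\rangle-2HT^{\kappa-1}\|\xi^i-\xi^j\|^\kappa.$$
Consider a chain from $i$ to $j$ with at most $T$ edges and total length $s$. Replacing every field value along it by $W_i$ changes its weight by at most $Hs^\kappa$. The $\kappa$-th powers of its edge lengths sum to at least $T^{1-\kappa}s^\kappa$. Its weight is therefore at most
$$\langle W_i,\xi^i-\xi^j\rangle-Hs^\kappa.\tag{6}$$
In particular, no cycle has positive weight.

Let $h_i$ be the largest weight of a chain starting at $i$, with a bonus $\Lambda$ for ending at $T$. Empty chains are allowed, so $h_i\ge0$ and $h_T\ge\Lambda$.

The inequalities $h_i\ge e_{ij}+h_j$ and $h_j\ge e_{ji}+h_i$, together with Hölder continuity, give the first bound. For the second, apply (6) to a simple maximizing chain. Use half of $Hs^\kappa$ against $\|W_i\|_*s$ and half against the bonus. ∎

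**Lemma C.3 (Bounded queries).** Let $\pi(x)=\alpha(\|x\|/R)x$, where $\alpha:[0,\infty)\to[0,1]$ is a fixed smooth function equal to $1$ on $[0,2]$ and to $0$ on $[4,\infty)$. Suppose $F$ is $M$-regular and star-convex about $x_\star\in\mathcal B(0,R)$, with $F_\star=0$. For a sufficiently large constant $C_0$, the function
$$\tilde F(x)=F(\pi(x))+C_0M(\|x\|-R)_+^\kappa$$
is $CM$-regular and star-convex about $x_\star$, with minimum zero.

*Proof.* We have $\|\pi(x)\|\le4R$. The derivative of $\pi$ is bounded by $C$ and is $C/R$-Lipschitz. Also $\|\nabla F\|_*\le CMR^{\kappa-1}$ on $\mathcal B(0,4R)$. The chain rule and Lemma A.1 give regularity.

Clearly $\tilde F\ge0=\tilde F(x_\star)$. For $\|x\|\le2R$, both summands satisfy the star-convexity inequality. For $\|x\|>2R$, the first violates it by at most $CMR^\kappa$. By (1), the second has slack at least $(\kappa-1)C_0MR^\kappa$. ∎

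One gradient of $F$ at $\pi(x)$ determines $\nabla\tilde F(x)$, and $\tilde F(x)\ge F(\pi(x))$. It therefore suffices to prove lower bounds against algorithms whose points all lie in $\mathcal B(0,4R)$.

## Appendix D. Construction of one block

Let $10\le K\le T$, $\ell=\log T$ and $\eta=\ell^{-2}$. Throughout Appendices D and E, $T$ is sufficiently large in terms of $(q,\kappa)$.

Call $\Psi\in C^{1,1}([0,\infty))$ *admissible* if $\Psi(0)=0$, $0\le\Psi'\le1$, $\Psi'=0$ on $[1,\infty)$, and
$$\Psi(s)\le12\eta(s+1/K),\qquad|\Psi''(s)|\le\eta^{-1}(s+1/K)^{-2}.$$

**Lemma D.1.** Let $J\subseteq\{1,\dots,2K\}$, and let $0\le s_j\le\log(1+1/j)$ for $j\in J$. Then some admissible $\Psi$ satisfies $\Psi'(s_j)=1$ for every $j\in J$.

*Proof.* If $J$ is empty, take $\Psi=0$. Otherwise put $\lambda(s)=(s+1/K)^{-1}$, so that $\lambda(s_j)\ge\max\{j/3,5/4\}$. Define $\Psi(0)=0$ and
$$\Psi'(s)=\max_{j\in J}\big(1-|\lambda(s)-\lambda(s_j)|/\eta\big)_+.$$
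In the variable $\lambda$, the $j$-th tent has area $\eta$ and is supported above $\max\{j/6,1\}$. Thus $\Psi'$ vanishes on $[1,\infty)$. Changing variables gives
$$\Psi(s)\le\eta\sum_{j\ge1}\max\{\lambda(s),j/6\}^{-2}\le12\eta/\lambda(s).$$
The second derivative bound follows from $|\lambda'|=\lambda^2$. ∎

Fix two smooth functions:

- a positive nonincreasing function $w$, equal to $e^{-t}$ for $t\ge-2$ and constant for $t\le-3$;
- a cutoff $\chi:\mathbb R\to[0,1]$, equal to $1$ near zero and supported in $[-1,1]$.

In particular, $w\le C$ and $|w'|,|w''|\le Cw$. For $u\in\mathbb R^{2K}$, put
$$Z_0=\tfrac1{60},\qquad Z_i=Z_{i-1}+w(u_i),\qquad\Delta_i=\log(Z_i/Z_{i-1}).$$
Given admissible functions $\Psi_i$ and $\omega\in[0,1]$, define the block function
$$E(u,\omega)=\sum_{i=1}^{2K}\big[\omega\Delta_i-\chi(u_i)\Psi_i(\omega\Delta_i)\big].\tag{7}$$

**Lemma D.2.** For all admissible choices of the $\Psi_i$:

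1. $E(u,0)=0$, $0\le E\le C\ell$ and $0\le\partial_\omega E\le C\ell$.
2. $\|\nabla_uE\|_1\le C\ell$ and $|\langle\nabla_uE,u\rangle|\le C\ell^2$.
3. If $-2\le\min_i u_i\le1$, then $-\langle\nabla_uE(u,1),\mathbf 1\rangle\ge1/2$.
4. Let $u$ be a block of the coordinates of $\xi$. Suppose $\nu(\xi)\in[0,1]$ satisfies $|\nu'|\le CK^{-1/q}$ and $|\nu''|\le CK^{-2/q}$. Then $\xi\mapsto E(u,\nu(\xi)^q)$ is $C\ell^3K^{(\kappa-1-\kappa/q)_+}$-regular.

*Proof.* Part 1 follows from $\sum_i\Delta_i=\log(Z_{2K}/Z_0)\le C\ell$ and $0\le\Psi_i'\le1$.

*Part 2.* Write $w_i=w(u_i)$ and $p_i=w_i/Z_i\le\Delta_i$. We have
$$\partial_i\Delta_i=w'(u_i)/Z_i,\qquad \partial_j\Delta_i=-p_iw'(u_j)/Z_{i-1}\quad(j<i).$$
Thus $\|\nabla\Delta_i\|_1\le C\Delta_i$. Summing, and including the derivatives of $\chi$, gives $\|\nabla_uE\|_1\le C\ell$ and $|\partial_jE|\le C\ell w_j$.

In $\langle\nabla_uE,u\rangle$, coordinates below $-3$ contribute zero. Those in $[-3,2\ell]$ contribute at most $C\ell^2$ in absolute value. The others contribute at most $CK\ell^2e^{-2\ell}\le C\ell^2$.

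*Part 3.* Here
$$\mu_i:=-\langle\nabla\Delta_i,\mathbf 1\rangle=Z_0/Z_{i-1}-Z_0/Z_i\ge0,\qquad \sum_i\mu_i\ge1-e/60.$$
The quantity to be bounded equals
$$\sum_i\big(1-\chi(u_i)\Psi_i'(\Delta_i)\big)\mu_i+\sum_i\chi'(u_i)\Psi_i(\Delta_i).$$
If $\chi(u_i)\Psi_i'(\Delta_i)\ne0$, then $w_i\ge1/e$ and $\Delta_i<1$, so $Z_{i-1}>1/6$. The corresponding $\mu_i$ sum to at most $6Z_0=1/10$. The second sum is at most $C\eta\ell=C/\ell$ in absolute value. The claim follows.

*Part 4.* The function $\nu^q\log(Z_{2K}/Z_0)$ has first and second derivatives bounded by $C\ell$. It remains to treat the corrections.

Take a smooth partition of unity $\sum_{k\in2^{\mathbb Z}}\varpi(z/k)=1$ on $z>0$, with $\varpi$ supported in $[1/2,2]$. Write $s_i=\nu^q\Delta_i$. The corrections are the sum of
$$\Theta_k=\sum_i\varpi(Z_{i-1}/k)\chi(u_i)\Psi_i(s_i)$$
over $O(\ell)$ scales $1/120\le k\le CK$.

At any point, at most $Ck$ terms contribute to $\Theta_k$. Indeed, each contributing index has $Z_{i-1}\le2k$ and increases $Z$ by at least $1/e$.

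Fix a unit direction $h$. Jensen's inequality and $w\le C$ give
$$\frac1{Z_{i-1}}\sum_{j<i}w_j|h_j|^r\le CZ_{i-1}^{-r/q}\qquad(r=1,2).$$
Put $b_i=|h_i|+k^{-1/q}$. For a contributing index, both $\log(w_i/Z_{i-1})$ and $\varpi(Z_{i-1}/k)\chi(u_i)$ therefore have first derivative $O(b_i)$ and second derivative $O(b_i^2)$. The first two derivatives of $\log(1+e^t)$ are bounded by the function itself, so
$$\Delta_i\le C/k,\qquad|\Delta_i'|\le C\Delta_ib_i,\qquad|\Delta_i''|\le C\Delta_ib_i^2.$$
Furthermore,
$$\nu^{q-1}\Delta_iK^{-1/q}=s_i^{1-1/q}K^{-1/q}\Delta_i^{1/q}\le C(s_i+1/K)k^{-1/q}.$$
Consequently
$$s_i+1/K\le C/k,\qquad |s_i'|\le C(s_i+1/K)b_i,\qquad |s_i''|\le Cb_i^2/k.$$

By admissibility, the $i$-th term of $\Theta_k$ has first derivative $O(b_i/k)$ and second derivative $O(b_i^2/\eta)$. Over the contributing indices, Hölder's inequality gives $\sum b_i^r\le Ck^{1-r/q}$ for $r=1,2$. Hence
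$$|\Theta_k'|\le Ck^{-1/q},\qquad|\Theta_k''|\le C\ell^2k^{1-2/q}.$$
By Lemma A.1, $\Theta_k$ is $C\ell^2k^{\kappa-1-\kappa/q}$-regular. Summing over the scales proves the claim. ∎

## Appendix E. Proof of Theorem 3.2

In this appendix we count the output as the last query.

**Proposition E.1.** Let $T=mK$ be sufficiently large, with integers $m\ge1$ and $K\ge10$. Put $d=(2T+1)(T+1)$ and
$$\Lambda=m^{1/q},\qquad R_0=(4T)^{1/q}\ell^3,\qquad M=\ell^{10}\big(K^{(\kappa-1-\kappa/q)_+}+\Lambda T^{\kappa-1}K^{-\kappa/q}\big).$$
For every deterministic gradient-only algorithm in $\ell_q^d$, there is a $CM$-regular star-convex function with $\|x_\star\|\le2R_0$ and $F_\star=0$ such that
$$F(x_t)\ge1\quad(1\le t\le T),\qquad F(x_T)\ge\Lambda.$$

We prove this in E.1–E.4. By Lemma C.3, we may assume $\|x_t\|\le8R_0$.

### E.1 The answer field

Write $\xi=(\xi_1,\dots,\xi_m)\in\mathbb R^{2T}$, with blocks $\xi_b\in\mathbb R^{2K}$. Define
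$$\delta_b=\frac1K\|(\mathbf 1-\xi_b)_+\|^q,\qquad r_b=\Big(\sum_{j\le b}\delta_j\Big)^{1/q},\qquad r_0=0.$$
Each $r_b$ is $K^{-1/q}$-Lipschitz.

Fix a smooth nonincreasing function $\zeta$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[0.1,\infty)$. Set
$$\nu_b=\zeta(r_{b-1}-0.1)\,\zeta(0.4-r_b),\qquad\omega_b=\nu_b^q,$$
$$V=\sum_b\zeta(r_b-0.7)\nabla\delta_b,\qquad S=\sum_b\zeta(r_b-0.7)\delta_b\le1.$$
On the support of $\nu_b$ we have $r_{b-1}\le0.2$ and $r_b\ge0.3$. These supports are therefore disjoint. By Lemma A.1, each $\nu_b$ satisfies the hypothesis of Lemma D.2(4).

In block $b$, a coordinate $u_i$ of $\xi$ has
$$V_i=-\frac qK\zeta(r_b-0.7)(1-u_i)_+^{q-1}.$$
Hölder's inequality yields
$$\|V\|_*\le qK^{-1/q}S^{1/q'}.\tag{8}$$

Only blocks with $r_b\le0.8$ contribute to $V$. On their union, $\|(\mathbf 1-\xi)_+\|\le K^{1/q}$. Differentiating the cutoffs therefore contributes at most $CK^{-2/q}$ to $\|V'\|_*$. By Hölder's inequality, differentiating the powers contributes at most $CK^{-1}K^{(q-2)/q}=CK^{-2/q}$. Together with (8), this gives
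$$\|V(\xi)-V(\tilde\xi)\|_*\le CK^{-\kappa/q}\|\xi-\tilde\xi\|^{\kappa-1}.\tag{9}$$

A factor of $\nu_b$ varies only when its radius $r_j$ lies in $[0.1,0.4]$. All blocks up to $j$ then have weight one in $V$. Consequently, for every coordinate $i$,
$$|\partial_i\omega_b|\le C|V_i|.\tag{10}$$

We also penalize very negative coordinates. Put
$$v_b=\|(-\mathbf 1-\xi_b)_+\|,\qquad Q=\ell^5\|(-\mathbf 1-\xi)_+\|^\kappa.$$
Choose a smooth function $\sigma$ with $0\le\sigma'\le1$ and $|\sigma''|\le C$. Require $\sigma=0$ on $[0,1/2]$, $\sigma'=1$ on $[1,\Lambda]$, and $\sigma'=0$ beyond $\Lambda+1$.

For block functions $E_b$ of the form (7), define
$$P=\sum_b\big[E_b(\xi_b,\omega_b)+\ell^2\omega_b\sigma(v_b)\big]+Q,\qquad W=\ell^5\Lambda V,\qquad g=\nabla P+W.$$

The function $P$ is nonnegative and $CM$-regular. Lemma D.2 handles $E_b$, and Lemma A.1 handles $Q$. The first two derivatives of $\ell^2\omega_b\sigma(v_b)$ are bounded by $C\ell^2(1+\Lambda K^{-1/q})\le CM$. Finally, disjoint supports imply that at most two blocks contribute to the divergence of the sum at any pair of points.

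### E.2 Answering the queries

Split the coordinates of $\mathbb R^d$ into $2T+1$ groups of size $T+1$. Assign one group to each coordinate $(b,i)$ of $\xi$, and keep one in reserve.

On each group we will choose a functional of dual norm one, and we set $\xi_{b,i}(x)=\langle a_{b,i},x\rangle$. Each functional is chosen to annihilate all queries made so far, which the group size allows. Since the supports are disjoint, the resulting coordinate map has norm at most one, and every vector has a preimage of the same norm.

Query $t=(b-1)K+s$, with $1\le s\le K$, is *step $s$ of phase $b$*. We choose $a_{b,s}$ upon receiving it. We choose $a_{b,K+1},\dots,a_{b,2K}$ at the end of the phase, and the reserved functional $a_0$ after query $T$.

Thus $\xi^t=\xi(x_t)$ is known at time $t$. Its coordinates $(b,i)$ with $i\ge s$ vanish, as do all later blocks. In particular, $r_b(\xi^t)\ge1$.

We choose the correction $\Psi_{b,i}$ together with $a_{b,i}$. At an earlier step $s<i$ of the same phase, $Z_{i-1}\ge i-s$ and $\xi_{b,i}=0$. Hence at that query
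$$\omega_b\Delta_i\le\log\big(1+1/(i-s)\big).$$
Lemma D.1 supplies an admissible $\Psi_{b,i}$ whose derivative equals one at all these values.

We answer query $t$ with $\sum_{j,i}g_{j,i}(\xi^t)a_{j,i}$. This answer does not depend on future choices, for three reasons.

- Since $r_b\ge1$, later block terms vanish near $\xi^t$. Moreover, $V$ and the remaining gates $\omega_j$ locally involve only blocks before $b$.
- The penalties $Q$ and $\sigma(v_b)$ are locally independent of coordinates that equal zero.
- For $i>s$, we have $\chi=1$ near $\xi^t_{b,i}=0$ and $\Psi_{b,i}'(\omega_b\Delta_i)=1$ at $\xi^t$. The $i$-th summand of $E_b(\xi_b,\omega_b)$ therefore has zero gradient there.

### E.3 Placing the minimizer

Let $\hat b$ be the first index with $r_{\hat b}(\xi^T)\ge0.4$. Define $\xi^\star_b=c_b\mathbf 1$, where $c_{\hat b}=\ell^3\Lambda$ and all other $c_b$ equal $\ell^3$. Then
$$\|\xi^\star\|^q\le\ell^{3q}(2T+2K\Lambda^q)=R_0^q.$$

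Put $n_t=\Lambda$ if $\|\xi^t-\xi^T\|\le0.2K^{1/q}$, and $n_t=1$ otherwise. We claim that, at $\xi=\xi^t$,
$$\langle g,\xi-\xi^\star\rangle-P\ge\tfrac12\ell^5\Lambda S+\tfrac14\ell^3n_t.\tag{11}$$

Each coordinate contributes nonnegatively to $\langle V,\xi-\xi^\star\rangle$, and the total is at least $qS\ge2S$.

Let $b$ be the index, if any, with $\xi\in\operatorname{supp}\nu_b$. The coefficient of $\nabla\omega_b$ in $\nabla P$ is at most $C\ell^2\Lambda$. By (10), half of $\langle W,\xi-\xi^\star\rangle$ absorbs its contribution.

Where $v_b>0$, the vector $-\nabla v_b$ is nonnegative, has dual norm one, and is supported on negative coordinates. Hence $\langle\nabla v_b,\xi_b-c_b\mathbf 1\rangle\ge c_b$. Also,
$$\ell^2\sigma(v_b)\le2\ell^2v_b^\kappa\le\tfrac{\kappa-1}2Q.$$
Using (1) for $Q$, we obtain
$$\langle g,\xi-\xi^\star\rangle-P\ge I+\ell^2\omega_b\sigma'(v_b)c_b+\tfrac{\kappa-1}2Q+\ell^5\Lambda S,\tag{12}$$
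where Lemma D.2 gives
$$I=\langle\nabla_uE_b,\xi_b-c_b\mathbf 1\rangle-E_b\ge-C\ell c_b.$$
If no such $b$ exists, the first two terms on the right of (12) are absent.

*Case 1: some $r_j$ lies in $[0.1,0.7]$.* Then $S\ge10^{-q}$. Half of the last term in (12) exceeds $C\ell^4\Lambda+\ell^3\Lambda$, which proves (11).

*Case 2: no $r_j$ lies in $[0.1,0.7]$.* Since $r_0=0$ and $r_m\ge1$, some $b$ has $r_{b-1}<0.1$ and $r_b>0.7$. Thus $\omega_b=1$, and some coordinate of $\xi_b$ is below $1$. The first three terms on the right of (12) sum to at least $c_b/4$:

- If $v_b\le1$, all coordinates of $\xi_b$ are at least $-2$. Lemma D.2 gives $I\ge c_b/2-C\ell^2$.
- If $1<v_b\le\Lambda$, the second term equals $\ell^2c_b$.
- If $v_b>\Lambda$, then $Q\ge\ell^5\Lambda\ge\ell^2c_b$.

If $\|\xi-\xi^T\|\le0.2K^{1/q}$, then $r_{\hat b-1}(\xi)<0.6$ and $r_{\hat b}(\xi)\ge0.2$. In Case 2 this forces $b=\hat b$. Thus $c_b\ge\ell^3n_t$ in all instances of Case 2, and (11) follows.

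### E.4 Choosing the values

By (9), we may apply Lemma C.2 to $W$ with $H=C_1\ell^5\Lambda K^{-\kappa/q}$, for any sufficiently large constant $C_1$. Using (8), we get
$$h_t\le q(2q/C_1)^{1/(\kappa-1)}\ell^5\Lambda S(\xi^t)^{\kappa'/q'}+n_t\le\tfrac12\ell^5\Lambda S(\xi^t)+n_t.$$
Here the bonus term in that lemma vanishes beyond distance $0.2K^{1/q}$. The second inequality uses $S\le1$ and $\kappa'\ge2\ge q'$.

Define
$$\phi_t=P(\xi^t)+h_t+1,\qquad y_t=(\xi^t-\xi^\star,R_0),\qquad g_t=(g(\xi^t),0).$$
Then $\|y_t\|\le10R_0$, $\phi_t\ge1$ and $\phi_T\ge\Lambda$. These data satisfy the hypotheses of Lemma C.1 with constant $CM$:

- Condition (a) follows from the regularity of $P$, Lemmas A.1 and C.2, and $HT^{\kappa-1}\le CM$.
- For (b), add the inequalities
$$P(\xi^t)+\langle\nabla P(\xi^t),v\rangle+CM\|v\|^\kappa\ge P(\xi^t+v)\ge0,$$
$$1+\langle W(\xi^t),v\rangle+\|W(\xi^t)\|_*^\kappa\|v\|^\kappa\ge0.$$
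Then use $h_t\ge0$ and $\|W\|_*^\kappa\le C\ell^{10}\Lambda^\kappa K^{-\kappa/q}\le CM$.
- Condition (c) follows from (11) and the bound on $h_t$.

Let $G$ be the resulting interpolant, and set
$$F(x)=G\big(\xi(x)-\xi^\star,\ R_0-\langle a_0,x\rangle\big).$$
This function is $CM$-regular. It is star-convex about a preimage of $(\xi^\star,R_0)$ of norm at most $2R_0$, where it vanishes. Its gradients reproduce every answer, so the deterministic algorithm generates the same points on $F$. Since $F(x_t)=\phi_t$, Proposition E.1 follows. ∎

### E.5 Tuning and other norms

After rescaling the domain and the values, Proposition E.1 bounds the best-query and output errors below by, respectively,
$$\frac{c\,LR^\kappa}{M\ell^6T^{\kappa/q}}\qquad\text{and}\qquad\frac{c\,LR^\kappa\Lambda}{M\ell^6T^{\kappa/q}}.$$

First take $K=T$. Then $\Lambda=1$ and $M\le2\ell^{10}T^{(\kappa-1-\kappa/q)_+}$. This proves the best-query bound. It also proves the output bound when $1/\kappa+1/q\le1$.

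When $1/\kappa+1/q>1$, take $K\asymp T^{(q(\kappa-1)+1)/(\kappa+1)}$. Then $\Lambda T^{\kappa-1}K^{-\kappa/q}\asymp1$, so $M\le C\ell^{10}$. Moreover,
$$\Lambda T^{-\kappa/q}\asymp T^{-\frac{\kappa^2/q+\kappa-1}{\kappa+1}}.$$
This proves the remaining output bound.

We can make the number of points a multiple of $K$ by repeating the output, which at most doubles it. Small horizons follow by monotonicity, and extra dimensions can be ignored. A $1$-star-convex function is $\tau$-star-convex for every $\tau\ge1$.

Finally, let $X$ be any normed space of sufficiently large finite dimension in terms of $n$. Dvoretzky's theorem [18] gives a linear map $A:\ell_2^n\to X^*$ with
$$\tfrac12\|u\|_2\le\|Au\|_*\le\|u\|_2.$$
Its adjoint $J:X\to\ell_2^n$ has norm at most one, and every $y$ has a preimage of norm at most $2\|y\|_2$.

Composition with $J$ preserves star-convexity and weak smoothness. A gradient query to $F\circ J$ is simulated by one gradient query to $F$. The Euclidean lower bounds with radius $R/2$ therefore hold in $X$ with radius $R$. This completes the proof of Theorem 3.2. ∎
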